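# Causal Inference by Identification of Non-Smooth Autoregressive Processes with Arbitrary Hidden Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a time series is partly driven by an unmeasured process, regressing its present on its past does not reveal its causal mechanism. Known remedies use instruments or a model of the hidden process. We show that neither is needed when the mechanism is not smooth. We consider nonlinear autoregressions, not necessarily additive, whose hidden part has arbitrary dimension, law and memory. If each equation has a kink of its own, three consecutive observations determine the entire mechanism, including its linear effects, even under smooth feedback to the hidden part. Without feedback, one kink can identify a whole network. With additive Gaussian noise and no feedback, a stationary system is identifiable exactly when it has no autonomous linear subsystem. For threshold-linear systems we give a closed-form estimator that attains the minimax rate. For Gaussian noise and affine feedback, its rate is parametric up to a logarithm.

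## 1 Introduction

Unmeasured processes are a central obstacle to causal inference from time series. Geiger et al. (2015) showed that the obstacle can be overcome by modelling them. If the observed series $X$ and a hidden series jointly form a vector autoregressive (VAR) process with independent non-Gaussian noise, and there are no more hidden components than observed ones, then the direct effects within $X$ are generically identifiable. They note that this dimension bound may be a strong assumption, since in the definition of Granger (1969) the hidden series stands for everything relevant that was not measured.

Here we leave the hidden process unmodelled. We assume
$$X_t^i=F_i\big(X_{t-1},\,Z^i_{t-1}+N^i_t\big),\qquad i=1,\dots,n. \tag{1}$$
Each $F_i$ is an unknown continuous function, increasing in its last argument, and $N$ is i.i.d. noise. The vector $Z_t$ is the net input from a hidden system, which may be infinite-dimensional, nonlinear, non-Markovian and non-stationary. An important special case is the additive model $X_t=f(X_{t-1})+Z_{t-1}+N_t$.

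Our main contribution concerns identifiability. The noise makes the joint law of the true residuals smooth, whatever the hidden system is. We show that all mechanisms with this property agree, except through functions of the state that never encounter a singularity of $F$.

- Theorem 1 states that $F$ is identifiable if all such functions are constant. The singularities may be at unknown places, and $F$ is identified everywhere.
- Theorem 2 turns this into conditions on subspaces for additive models, and gives converses.
- Theorem 3 shows that with Gaussian noise and no feedback, any nonlinearity can take the place of a singularity.

Our second contribution concerns estimation. Theorem 4 gives the minimax rate for the linear effects in a threshold-linear system. It is attained by an algorithm that fits no hidden variables.

Section 2 discusses related work. Sections 3 and 4 give notation and the model, and Section 5 studies residuals. Section 6 contains the identifiability theorems, and Section 7 treats estimation. Proofs are in the appendices.

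## 2 Related Work

**Time series with hidden components:** Jalali and Sanghavi (2012), Geiger et al. (2015) and Salehkaleybar et al. (2018) treat linear systems with restricted hidden structure. Hochsprung et al. (2025) give sufficient graphical conditions for linear systems without feedback. Thams et al. (2024) use observed instruments. Salehkaleybar et al. (2017) allow nonlinear mechanisms when the hidden variables have no noise of their own. Our theorems do not contain the linear results, because linear mechanisms cease to be identifiable once the hidden process is unrestricted.

**Confounding in i.i.d. data:** Janzing et al. (2009) study a scalar confounder in a small-noise limit. Li et al. (2024) assume jointly Gaussian errors and sublinear mechanisms. Tramontano et al. (2024) allow general confounding in linear models with a given graph.

**Identification from kinks:** The closest idea is the regression kink design (Card et al., 2015), where a kink in an assignment rule identifies an average effect among units at the kink. That private noise smooths confounding is an idea of Lee (2008). Eckles et al. (2020) exploit such noise for estimation in discontinuity designs, and Mavroeidis (2021) identifies structural VARs from the zero lower bound.

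Conditioning on a first-stage residual is the control function method (Newey et al., 1999; Imbens and Newey, 2009). Torgovitsky (2015) and D'Haultfœuille and Février (2015) show that instruments with small support can identify monotone models globally. We have neither an instrument nor an assignment rule: the singularity belongs to the unknown mechanism, which identifies itself one time step later.

## 3 Mechanisms: Notation and Definitions

Fix an integer $k\ge1$. *Smooth* means $C^k$. Time runs over $\mathbb Z$, and $X_{<t}=(X_s)_{s<t}$. A map is *triangular* if its $\ell$-th coordinate depends only on the first $\ell$ arguments and is strictly increasing in the $\ell$-th.

A *mechanism* is a continuous map $F(x,r)=(F_i(x,r^i))_{i\le n}$ such that each $F_i(x,\cdot)$ is an increasing bijection of $\mathbb R$. We write $\rho(x,\cdot)$ for the inverse of $F(x,\cdot)$. The iterates of $F$ are
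$$F^{(0)}(x)=x,\qquad F^{(j)}(x,r_1,\dots,r_j)=F\big(F^{(j-1)}(x,r_1,\dots,r_{j-1}),r_j\big).$$
Mechanisms $F,\tilde F$ are *equivalent* if $F(x,r)=\tilde F(x,T(r))$, where $T$ applies an increasing bijection to each coordinate.

A mechanism is *additive* if $F(x,r)=f(x)+r$. Two additive mechanisms are equivalent iff they differ by a constant. A *subsystem* of $f$ is a nonzero subspace whose orthogonal projection $P$ satisfies $Pf(x)=Pf(Px)$ for all $x$. It is *smooth* if $Pf$ is smooth, and *linear* if $Pf$ is affine.

## 4 Statistical and Causal Model Assumptions

### 4.1 Statistical Model

A *model* consists of a mechanism, processes $X,Z,N$ satisfying (1) with $N$ i.i.d., and random elements $H_t$ in arbitrary spaces such that
$$H_t\text{ determines }(X_{<t},Z_{\le t}),\qquad H_t\text{ is independent of }N_{\ge t}.$$
Thus $H_t$ is the state of the world before $N_t$ is drawn. It may include all future noise of the hidden system.

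**Assumptions.** We use the following abbreviations.

- *A1 (smooth noise):* The components of $N_t$ are independent. Their densities are positive and smooth, with bounded derivatives of orders $0,\dots,k$. Each $\rho_i(x,\cdot)$ is $C^{k+1}$ with positive derivative, and its derivatives of orders $1,\dots,k+1$ are bounded on compact sets, uniformly in $x$.
- *A2 (smooth feedback):* $Z_{t+1}=d_t(X_t,H_t)$, where $d_t(\cdot,H_t)$ is smooth, and its derivatives of orders $1,\dots,k$ are bounded on compact sets, uniformly in $H_t$.
- *A3 (no feedback):* Each $H_t$ determines the whole process $Z$.

The condition on $\rho$ is automatic for additive mechanisms, and A3 implies A2. A hidden VAR block of any dimension, with noise independent of $N$, satisfies A2 with affine $d_t$. Assumption A3 corresponds to $D=0$ in Geiger et al. (2015).

*Gaussian noise* means $N_t\sim\mathcal N(0,\sigma^2\mathrm I)$ with unknown $\sigma>0$. This covers any noise with a nondegenerate Gaussian convolution factor, such as a finite Gaussian mixture, because the other factor can be moved into $Z$ and $H_t$.

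The mechanism of a model is *identifiable* under given assumptions if every model that satisfies them and has the same law of $X$ has an equivalent mechanism.

### 4.2 Causal Assumptions

We read (1) as a structural equation without instantaneous effects. Had $X_0$ been set to $x$, the next state would have been $F(x,\rho(X_0,X_1))$. This expression is the same for equivalent mechanisms. Identifiability therefore determines all one-step counterfactuals and interventional distributions.

### 4.3 How Granger Regression Fails and How a Kink Repairs It

Consider an additive model satisfying A1 and A2, and put $R_t=Z_{t-1}+N_t$. The regressions on one and two lags are
$$g_1(x)=\mathbb E[X_1\mid X_0=x]=f(x)+\mu_1(x),$$
$$g_2(x,y)=\mathbb E[X_2\mid X_0=x,X_1=y]=f(y)+\mu_2(x,y-f(x)). \tag{2}$$
The biases are $\mu_1(x)=\mathbb E[R_1\mid X_0=x]$ and $\mu_2(x,r)=\mathbb E[R_2\mid X_0=x,R_1=r]$. They can be large. But they are smooth if $N_0$, $Z_0$ and $d_0(0,H_0)$ are integrable (Appendix A).

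Let $n=1$, let $f$ have a kink at $x^*$, and let brackets denote the difference of one-sided derivatives there. By (2), $[g_1']=[f']$ and $[\partial_xg_2]=-[f']\,\partial_r\mu_2$. Hence, at every $y$ where $f$ is differentiable,
$$f'(y)=\partial_yg_2(x^*,y)+\frac{[\partial_xg_2](x^*,y)}{[g_1'](x^*)}.$$
The first term is the Granger slope. The second is observable and removes its bias exactly.

## 5 Residual Vectors: Definition and Properties

The *residuals* of a mechanism are $R_t=\rho(X_{t-1},X_t)$. In a model they equal $Z_{t-1}+N_t$. We call a random vector in $\mathbb R^d$ *regular* if a triangular smooth diffeomorphism $\mathbb R^d\to(0,1)^d$ maps its law to the uniform law. The following lemmas are proved in Appendix A.

**Lemma 1.** *The vector $(X_0,R_1,\dots,R_{m+1})$ is regular for $m=1$ under A1 and A2, and for every $m\geq 1$ under A1 and A3.*

**Lemma 2.** *Let two models with mechanisms $F,\tilde F$ have the same law of $(X_0,\dots,X_{m+1})$, and let their vectors from Lemma 1 both be regular. Put $T(x,r)=\tilde\rho(x,F(x,r))$. Then*
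$$(x,r_1,\dots,r_{j+1})\mapsto T\big(F^{(j)}(x,r_1,\dots,r_j),r_{j+1}\big)$$
*is smooth for $j=0,\dots,m$.*

## 6 Theorems on Identifiability

### 6.1 General Mechanisms

Call $\psi:\mathbb R^n\to\mathbb R$ an *$m$-smooth observable* of $F$ if $\psi\circ F^{(j)}$ is smooth for $j=0,\dots,m$. Let $\mathcal A_m$ be the set of these functions.

**Theorem 1.** *Assume A1 and A2 and let $m=1$, or assume A1 and A3 and let $m\ge1$. If $\mathcal A_m$ contains only constants, then $F$ is identifiable from the law of $(X_0,\dots,X_{m+1})$.*

The condition concerns only the true mechanism. There is no exceptional set of hidden processes, and competing mechanisms need not have singularities. The proof, in Appendix B.1, uses Lemma 2 to show that every discrepancy between two mechanisms belongs to $\mathcal A_m$.

The condition is easy to check when there are kinks. Suppose $F^{(j)}(x,r_1,\dots,r_j)=y$, and $s\mapsto F^{(j)}(x+su,r_1,\dots,r_j)$ has both one-sided derivatives at $0$. We call their difference a *kink vector of order $j$ at $y$*.

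**Corollary 1.** *The conclusion of Theorem 1 holds if, for a dense set of $y$, the kink vectors of orders at most $m$ at $y$ span $\mathbb R^n$.*

Already with $m=1$, this covers:

- threshold-linear systems $F(x,r)=Bx+Ax_++r$ with $A$ invertible, where $x_+$ is the componentwise positive part;
- their images under componentwise increasing $C^{k+1}$ diffeomorphisms of $\mathbb R$;
- systems $F_i(x,r^i)=(Bx)_i+(1+c_i|x^i|)r^i$ with $c_i>0$.

### 6.2 Assuming Additivity

Let $\mathcal V_0=\mathbb R^n$, write $P_m$ for the orthogonal projection onto $\mathcal V_m$, and set
$$\mathcal V_{m+1}=\{v:\ v^\top f(x)\text{ is a smooth function of }P_mx\}.$$
In particular, $\mathcal V_1=\{v: v^\top f\text{ is smooth}\}$.

**Lemma 3.** *For an additive mechanism, $\mathcal A_m$ consists of the smooth functions of $P_mx$. The space $\mathcal V_n$ is the largest smooth subsystem, or $\{0\}$ if there is none.*

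**Theorem 2.** *Consider additive mechanisms.*

*(a) Under A1 and A2, $f$ is identifiable if $\mathcal V_1=\{0\}$. For every model with Gaussian noise, this condition is also necessary.*

*(b) Under A1 and A3, $f$ is identifiable from $n+2$ consecutive observations if it has no smooth subsystem.*

*(c) Suppose $|f(x)|\le\theta|x|+C$ with $\theta<1$, and $f$ has a subsystem for which $Pf$ is $C^\infty$ with each derivative of positive order bounded. Then some stationary model with mechanism $f$ satisfies A1 and A3 and is not identifiable under them.*

The proofs are in Appendices B.2 and B.3. For (c), the idea is to build a hidden process, not influenced by $X$, that imitates the dynamics of the subsystem exactly.

### 6.3 Assuming Gaussian Noise and No Feedback

The counterexamples for nonlinear subsystems in Theorem 2(c) use non-Gaussian noise. The next result shows that they must.

**Theorem 3.** *Restrict attention to additive models with Gaussian noise, A3, and $f(x)=o(|x|^2)$.*

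*(a) If $f$ has no linear subsystem, it is identifiable from $n+2$ consecutive observations.*

*(b) If $f$ has a linear subsystem and $X$ is stationary, then $f$ is not identifiable.*

For $n=1$, every non-affine $f$ in this class is thus determined up to a constant. The proof is in Appendix B.4. Its idea is that Gaussian noise forces the discrepancy between two mechanisms to be affine, and to remain affine along all iterates of $F$.

### 6.4 Discussion of Genericity

The conditions above reduce to Kalman's rank condition in a large class of models.

**Proposition 1.** *Let $f(x)=Bx+A\gamma(x)$, where $\gamma:\mathbb R^n\to\mathbb R^q$ is continuous and no nontrivial linear combination of its components is smooth.*

*(a) $\mathcal V_1=\{0\}$ iff $A$ has rank $n$. There is no smooth subsystem iff $(A,BA,\dots,B^{n-1}A)$ has rank $n$.*

*(b) Let one column of $A$ be the first unit vector $e_1$. Fix a directed graph with all self-loops in which every node is reachable from node 1. Then the second rank condition holds for Lebesgue-almost every $B$ supported on this graph.*

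The hypothesis on $\gamma$ holds for rectified linear units with distinct hyperplanes. Part (b) is a case of structural controllability (Lin, 1974). Together with Theorem 2(b), it shows that one kink in one equation generically identifies every effect in a strongly connected network with self-loops. Appendix C contains the proof.

## 7 Estimation

### 7.1 Algorithm Based on Internal Instruments

Let $f(x)=Bx+Ax_+$. Choose a real Schwartz function $\kappa_0$ with $\kappa_0(0)=1$ whose Fourier transform vanishes on $(-1,1)$. Put $\kappa=\kappa_0''$. Then all moments of $\kappa$ vanish, while $\int_0^\infty s\,\kappa(s)\,ds=1$.

**Algorithm 1 (estimate $B$ and $A$).**

1. Input a sample $X_1,\dots,X_L$ and a bandwidth $h$.
2. Form $\Psi_t=h^{-2}\big(\kappa(X^j_t/h)\big)_{j\le n}$ and the stacked vectors $Q_t=(\Psi_t;\Psi_{t-1})$ and $\phi_t=(X_t;(X_t)_+)$.
3. Output
$$(\hat B,\hat A)=\Big(\sum_{t=2}^{L-1}X_{t+1}Q_t^\top\Big)\Big(\sum_{t=2}^{L-1}\phi_tQ_t^\top\Big)^{-1},$$
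or zero if the inverse does not exist.

For $k\ge2$, let $\mathcal M_k(K)$ be the class of such models that satisfy A1 and A2, have stationary $X$, and obey the following bounds:

- $\|A\|,\|A^{-1}\|,\|B\|\le K$ and $\mathbb E|X_0|^8\le K$.
- The derivatives of orders $0,\dots,k$ of the noise densities, and of orders $1,\dots,k$ of $d_t(\cdot,H_t)$, are bounded by $K$.
- The density $p_j$ of $X_0^j$ satisfies $p_j(0)\ge1/K$ for each $j$.
- The strong mixing coefficients of $X$ satisfy $\sum_{\ell\ge1}\alpha(\ell)^{1/4}\le K$.

**Theorem 4.** *Put $r_L=L^{-(k-1)/(2k+1)}$.*

*(a) With $h=L^{-1/(2k+1)}$, the error of Algorithm 1 is $O_P(r_L)$, uniformly over $\mathcal M_k(K)$.*

*(b) For $K\ge K_0(n,k)$ there is $c>0$ such that*
$$\liminf_{L\to\infty}\ \inf_{\hat B}\ \sup_{\mathcal M_k(K)}\mathbb P\big(\|\hat B-B\|\ge c\,r_L\big)\ge\tfrac14 .$$

*(c) On the subclass with affine $d_t(\cdot,H_t)$ and Gaussian noise with $\sigma\ge\sigma_0$, the choice $h=\sigma_0/\sqrt{2\log L}$ gives the uniform error $O_P\big((\log L)^{3/4}/\sqrt L\big)$.*

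The proof is in Appendix D.1. Its idea is that $Q_t$ is almost uncorrelated with every smooth influence, but remains correlated with the regressors through the kink. Part (c) includes hidden VAR blocks of any dimension.

### 7.2 Stability for Nonparametric Mechanisms

A Hölder bound holds even when the form of $f$ and the positions of its kinks are unknown.

**Proposition 2.** *Let $\Omega=\{|x|\le a\}$ and $K\ge1$. Consider two additive models in which $f,\tilde f$ are $K$-Lipschitz and bounded by $K$ on $\Omega$. Let the first two derivatives of their biases $\mu_1$ and $\mu_2$ be bounded by $K$ on $\Omega$ and on $\Omega\times\{|r|\le a+4K\}$, respectively.*

*Suppose there are $x_j\pm u_j\in\Omega$ with $|u_j|\le\sqrt\varepsilon$, $j\le n$, such that the matrix with columns*
$$f(x_j+u_j)+f(x_j-u_j)-2f(x_j)$$
*has smallest singular value at least $\sqrt\varepsilon/K$. If the regressions $g_1$ and $g_2$ of the two models differ by at most $\varepsilon\le1$ on $\Omega$ and $\Omega^2$, then $f-\tilde f$ is within $C(n,K,a)\sqrt\varepsilon$ of a constant on $\Omega$.*

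The condition on second differences holds, for a suitable $K$ and all small $\varepsilon$, if kinks in the interior of $\Omega$ have kink vectors spanning $\mathbb R^n$. The proof is in Appendix D.2.

## 8 Conclusions

We showed that singularities of an autoregressive mechanism identify it globally, without a model of the hidden process. In threshold-linear systems with Gaussian noise and affine feedback, arbitrary confounding costs at most a logarithmic factor in the rate.

The results assume one lag, no instantaneous effects, and a monotone scalar input to each equation. Theorems 2(b) and 2(c) leave a gap between $C^k$ subsystems and those with bounded derivatives of all orders. Algorithm 1 has not been evaluated empirically.

# Appendices

Throughout, $C$ denotes constants that may change from line to line.

## A Proofs for Section 5

**Proof of Lemma 1.** List the scalar coordinates of $(X_0,R_1,\dots,R_{m+1})$ in order, with values $y=(x,r_1,\dots,r_{m+1})$. Let $G_i$ be the distribution function of $N_0^i$. Let $\Pi_\ell$ be the conditional distribution function of coordinate $\ell$, given $H_0$ and the earlier coordinates. For $X_0^i$, $R_1^i$ and $R_2^i$ it equals, respectively,
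$$G_i\big(\rho_i(X_{-1},x^i)-Z^i_{-1}\big),\qquad G_i(r_1^i-Z_0^i),\qquad G_i\big(r_2^i-d_0^i(x,H_0)\big).$$
Under A3 it equals $G_i(r_j^i-Z_{j-1}^i)$ for every $R_j^i$.

Put $\pi_\ell=\partial_\ell\Pi_\ell>0$. By the assumptions, $\Pi_\ell$ and $\pi_\ell$ are smooth in $y$. Their derivatives of orders $0,\dots,k$ are bounded on compact sets, uniformly in $H_0$.

The conditional distribution function given only the earlier coordinates is
$$\Phi_\ell(y)=\frac{\mathbb E\big[\Pi_\ell\prod_{j<\ell}\pi_j\big]}{\mathbb E\big[\prod_{j<\ell}\pi_j\big]}.$$
By dominated convergence, $\Phi_\ell$ is smooth, has $\partial_\ell\Phi_\ell>0$, and tends to $0$ and $1$ as $y_\ell\to-\infty$ and $+\infty$. So $\Phi$ is a triangular smooth diffeomorphism onto the open cube. Successive conditional distribution functions map a law with a density to the uniform law (Rosenblatt, 1952). ∎

The same argument gives the smoothness claimed in Section 4.3. With $\pi=\prod_{j\le2n}\pi_j$, we have $\mu_2=\mathbb EN_0+\mathbb E[d_0(x,H_0)\pi]/\mathbb E[\pi]$. For $\mu_1$, use $Z_0$ and the first $n$ factors.

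**Proof of Lemma 2.** We use the uniqueness of triangular transport (see Bogachev et al., 2005) in the following form: a triangular homeomorphism $U$ of $(0,1)^d$ that preserves Lebesgue measure is the identity.

To see this, suppose its first $\ell-1$ coordinates are those of the identity. For almost every $u_{<\ell}$, the function $U_\ell(u_{<\ell},\cdot)$ is then an increasing measure-preserving bijection of $(0,1)$, hence the identity. Continuity extends this to all $u_{<\ell}$.

Now define
$$\Theta_F(x,r_1,\dots,r_{m+1})=(F^{(0)},\dots,F^{(m+1)}).$$
This is a continuous triangular bijection of Euclidean space, hence a homeomorphism. Since the observed laws agree, $\Theta_{\tilde F}^{-1}\circ\Theta_F$ maps the law of the first residual vector to that of the second.

Let $\Phi,\tilde\Phi$ be the diffeomorphisms given by regularity. Applying uniqueness to $\tilde\Phi\circ\Theta_{\tilde F}^{-1}\circ\Theta_F\circ\Phi^{-1}$ yields
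$$\Theta_{\tilde F}^{-1}\circ\Theta_F=\tilde\Phi^{-1}\circ\Phi .$$
The right side is smooth. The blocks of the left side are $x$ and $T(F^{(j)},r_{j+1})$ for $j=0,\dots,m$. ∎

## B Proofs for Sections 6.1 to 6.3

### B.1 Proof of Theorem 1 and Corollary 1

Let $\tilde F$ belong to a competing model. By Lemmas 1 and 2, $T_i(\cdot,r)\in\mathcal A_m$ for every $i$ and $r$. These functions are therefore constant, so $T(x,r)=T(r)$. Each $T_i$ is an increasing bijection in $r^i$, and $F(x,r)=\tilde F(x,T(r))$ by the definition of $T$. This proves the theorem.

For the corollary, let $\psi\in\mathcal A_m$, and let $v$ be a kink vector of order $j\le m$ at $y$. The two one-sided derivatives of $\psi\circ F^{(j)}$ agree, so $\nabla\psi(y)^\top v=0$. Hence $\nabla\psi$ vanishes on a dense set, and by continuity everywhere. ∎

### B.2 Proof of Lemma 3

Let $\mathcal U_m$ be the span of all gradients of functions in $\mathcal A_m$, with orthogonal projection $P$. Every $\psi\in\mathcal A_m$ is a smooth function of $Px$.

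By additivity, $\mathcal A_m$ is closed under translation of the argument. So for any $y_0$ there are $\psi_1,\dots,\psi_d\in\mathcal A_m$ whose gradients at $y_0$ form a basis of $\mathcal U_m$. By the inverse function theorem on $\mathcal U_m$, the vector $Py$ is a smooth function of $(\psi_1(y),\dots,\psi_d(y))$ near $y_0$. Since $F^{(j)}$ is continuous, $PF^{(j)}$ is smooth for $j\le m$. Thus $\mathcal A_m$ consists of all smooth functions of $Px$.

The identity
$$v^\top F^{(j+1)}=(v^\top f)\circ F^{(j)}+v^\top r_{j+1} \tag{3}$$
shows that $v\in\mathcal U_{m+1}$ iff $v^\top f\in\mathcal A_m$. By induction, $\mathcal U_m=\mathcal V_m$.

These spaces decrease, and they remain constant once two consecutive ones agree. So $\mathcal V_{n+1}=\mathcal V_n$, which means that $\mathcal V_n$ is zero or a smooth subsystem. Every smooth subsystem lies in each $\mathcal V_m$, by induction. ∎

### B.3 Proof of Theorem 2

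Sufficiency in (a) and (b) follows from Theorem 1 and Lemma 3. The converses need two lemmas.

**Lemma 4.** *Let $V$ be a vector-valued process such that $H_t$ is conditionally independent of $V$ given $V_{<t}$, for each $t$. Suppose $V$ has the law of a process whose $t$-th term is a function of $(W,\tilde N_{\le t})$, where $\tilde N$ is i.i.d. and independent of the process $W$.*

*Then this representation can be realized almost surely on an extended probability space, with $\tilde N_{\ge t}$ independent of $\tilde H_t=(H_t,W,\tilde N_{<t})$.*

*Proof.* Draw $(W,\tilde N)$ from its conditional law given $V$, conditionally independently of everything else. The law of $H_t$ given $(W,\tilde N)$ is then its law given $V$, hence its law given $V_{<t}$. It therefore depends only on $(W,\tilde N_{<t})$, which is independent of $\tilde N_{\ge t}$. ∎

In any model, $V=N$ satisfies the conditional independence, because $H_t$ determines $N_{<t}$ and is independent of $N_{\ge t}$.

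**Lemma 5.** *Consider an additive model with Gaussian noise and $Z_{t+1}=d_t(X_t,H_t)$, where $d_t$ need not be smooth. Let $\Delta$ be any $n\times n$ matrix, and let $0<\tilde\sigma\le\sigma/(1+\|\Delta\|)$. Then $X$ also follows a model with mechanism $f(x)+\Delta x$, Gaussian noise of variance $\tilde\sigma^2$, and feedback*
$$\tilde d_t(x,\tilde H_t)=d_t(x,H_t)-\Delta f(x)-\Delta^2x+c_t(\tilde H_t).$$

*Proof.* The matrix $\sigma^2\mathrm I-\tilde\sigma^2(\mathrm I+z\Delta)(\mathrm I+z\Delta)^*$ is positive semidefinite for $|z|=1$. It is therefore the spectral density of a stationary Gaussian process $W$, where we normalize unit white noise to have density $\mathrm I$. By Lemma 4 we may write
$$N_t=\tilde N_t+\Delta\tilde N_{t-1}+W_t .$$
Put
$$S_t=X_t-\tilde N_t=f(X_{t-1})+Z_{t-1}+\Delta\tilde N_{t-1}+W_t,\qquad \tilde Z_t=Z_t+W_{t+1}-\Delta S_t .$$
Both sequences are determined up to time $t$ by $\tilde H_t$, and
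$$X_{t+1}=f(X_t)+\Delta X_t+\tilde Z_t+\tilde N_{t+1}.$$
Substituting $S_{t+1}=f(X_t)+Z_t+\Delta(X_t-S_t)+W_{t+1}$ into $\tilde Z_{t+1}$ gives the stated feedback. ∎

In particular, some restriction on feedback is unavoidable: without one, linear effects are never identifiable under Gaussian noise.

**Necessity in (a).** If $\mathcal V_1\ne\{0\}$, apply Lemma 5 with $\Delta=P_1$. Since $P_1f$ is smooth, the new model satisfies A2. Its mechanism is not equivalent to $f$.

**Part (c).** For $Z=0$ and any integrable noise, the chain is Feller and its first moments stay bounded. So it has a stationary version. If $\bar f=Pf$ is constant, take Gaussian noise and apply Theorem 3(b), proved below. Otherwise, take the noise density
$$q(r)=\prod_i\frac\lambda\pi\operatorname{sech}(\lambda r^i),$$
with $\lambda>0$ small. We show that $X$ also follows a model with mechanism $f-\bar f$.

*Residuals.* Put $Y_t=X_t-(f-\bar f)(X_{t-1})$. Since $PY_t=PX_t$, we have $Y_t=\bar f(Y_{t-1})+N_t$. The density of $(Y_1,\dots,Y_M)$ is therefore $p=\prod_{t\le M}q_t$, where
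$$q_1=\mathbb E\,q(y_1-\bar f(Y_0)),\qquad q_t=q(y_t-\bar f(y_{t-1}))\quad(t\ge2).$$
Every derivative of $\operatorname{sech}$ is bounded by a multiple of $\operatorname{sech}$. By the chain rule, for $\lambda\le1$ and every multi-index $\beta\ne0$,
$$|\partial^\beta q_t|\le C_\beta\,\lambda\,q_t . \tag{4}$$

*Deconvolution.* Define differential operators $E_t$ and a function $\tilde p$ by
$$1+E_t=\prod_i\big(1-\partial^2_{y_t^i}\big)^{k+1},\qquad \tilde p=\prod_{t\le M}(1+E_t)\,p .$$
We claim that $\tilde p>0$ for one $\lambda$ and all $M$. The induction we use is familiar from the Lovász local lemma (see Scott and Sokal, 2005).

Expand $\tilde p/p$ as a sum over subsets $\Lambda\subset\{1,\dots,M\}$ of the terms $p^{-1}\prod_{t\in\Lambda}E_t\,p$. The variable $y_t$ occurs only in $q_t$ and $q_{t+1}$. Each term thus factors as $\prod_Iw(I)$ over the maximal intervals $I$ of $\Lambda$, where $w(I)=p^{-1}\prod_{t\in I}E_t\,p$.

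Leibniz's rule expands $w(I)$ into at most $C^{|I|}$ terms, counted with multiplicity. Since $E_t$ has no constant part, each term differentiates at least $|I|/2$ of the factors $q_t$, each to bounded order. By (4), for small $\lambda$,
$$|w(I)|\le(C\sqrt\lambda)^{|I|}\le8^{-|I|}.$$

Let $\Xi_t$ be the sum over $\Lambda\subset\{1,\dots,t\}$, with $\Xi_0=\Xi_{-1}=1$. Then
$$\Xi_t=\Xi_{t-1}+\sum_{j=1}^t w(\{t-j+1,\dots,t\})\,\Xi_{t-j-1}.$$
Suppose $\Xi_s\ge\Xi_{s-1}/2>0$ for all $0\le s<t$. Then $\Xi_{t-j-1}\le2^j\Xi_{t-1}$, so
$$\Xi_t\ge\Big(1-\sum_{j\ge1}4^{-j}\Big)\Xi_{t-1}\ge\Xi_{t-1}/2 .$$
Hence $\tilde p=p\,\Xi_M>0$.

*The second model.* By (4), all derivatives of $p$ are integrable. The Fourier transform of $\tilde p$ is that of $p$ times $\prod_{t,i}(1+\omega_{t,i}^2)^{k+1}$. So the $\tilde p$ are consistent probability densities, and they define a stationary process $W$.

It follows that $Y$ has the law of $W+\tilde N$, where $\tilde N$ is independent of $W$ and its entries are independent sums of $k+1$ standard Laplace variables. This noise satisfies A1.

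Apply Lemma 4 with $V=Y$ and $H_t=X_{<t}$. Its hypothesis holds because $Y_{\ge t}$ is a function of $Y_{t-1}$ and $N_{\ge t}$. Setting $\tilde Z_{t-1}=W_t$ gives a model that satisfies A3 and has mechanism $f-\bar f$. ∎

### B.4 Proof of Theorem 3

Call a pair $(X,V)\in\mathbb R^n\times\mathbb R$ *blurred* if it has the law of $(S+\Gamma,V')$, where $\Gamma\sim\mathcal N(0,\sigma^2\mathrm I)$ is independent of $(S,V')$ and $\sigma>0$.

**Lemma 6.** *Let $\delta$ be continuous and $o(|x|^2)$. If $(X,V)$ and $(X,V+\delta(X))$ are both blurred, then $\delta$ is affine.*

*Proof.* The measure $\mathbb E[e^{i\tau V};X\in dx]$ has the continuous density $G_\tau(x)=\mathbb E[\varphi_\sigma(x-S)e^{i\tau V'}]$, where $\varphi_\sigma$ is the density of $\Gamma$. The corresponding density for the second pair is $\tilde G_\tau=e^{i\tau\delta}G_\tau$.

Restrict both to a line. They extend to entire functions bounded by $Ce^{C|z|^2}$. For all small $|\tau|$ they are not identically zero, since $G_0>0$.

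The meromorphic quotients $M_\tau=\tilde G_\tau/G_\tau$ satisfy $M_{\tau/j}^{\,j}=M_\tau$ for every integer $j\ge1$, first on the real axis and hence everywhere. The order of any zero or pole of $M_\tau$ would be divisible by every $j$, so there are none.

By Hadamard's factorization theorem, two entire functions of order at most two with the same zeros differ by the exponential of a polynomial of degree at most two. So $\delta$ is such a polynomial on the line, and the growth condition makes it affine there. This holds for every line. ∎

**Part (a).** Let $\mathcal W_m$ be the space of $v$ for which $v^\top F^{(j)}$ is affine for all $j\le m$. By (3), $v\in\mathcal W_{m+1}$ iff $v^\top f(x)=w^\top x+c$ for some $w\in\mathcal W_m$. As in Lemma 3, $\mathcal W_n$ is zero or the largest linear subsystem.

By A3, $(X_0,V)$ is blurred for every function $V$ of $R_1,R_2,\dots$. The same holds for the residuals $\tilde R$ of a competing model. Lemma 6, applied to $R_1^i$ and $\tilde R_1^i$, gives $\tilde f-f=\Delta x+c$.

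Let $v^\top$ be the $i$-th row of $\Delta$. We show by induction that $v\in\mathcal W_m$ for $m\le n$. The case $m=0$ is trivial. If $v\in\mathcal W_m$, then $v^\top X_{m+1}$ is affine in $(X_1,R_2,\dots,R_{m+1})$. Hence, for some vector $w$ and affine function $\ell$,
$$v^\top F^{(m+1)}(x,r_1,\dots,r_{m+1})=w^\top f(x)+\ell(r_1,\dots,r_{m+1}).$$
It follows that
$$\tilde R^i_{m+2}=\big(R^i_{m+2}-\ell(R_1,\dots,R_{m+1})-c^i\big)-w^\top f(X_0).$$
By Lemma 6, $w^\top f$ is affine, so $v\in\mathcal W_{m+1}$.

If there is no linear subsystem, then $\mathcal W_n=\{0\}$ and $\Delta=0$. Only the law of $(X_0,\dots,X_{n+1})$ was used.

**Part (b).** Write $Pf(x)=\bar BPx+\bar c$, where $\bar B$ acts on the linear subsystem. For every $J$,
$$PX_t=\sum_{j<J}\bar B^jPN_{t-j}+\Big(\bar B^JPX_{t-J}+\sum_{j<J}\bar B^j(\bar c+PZ_{t-j-1})\Big).$$
The two summands are independent by A3. So for $v$ in the subsystem,
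$$|\mathbb Ee^{iv^\top X_t}|\le\exp\Big(-\frac{\sigma^2}2\sum_{j\ge0}|(\bar B^j)^\top v|^2\Big).$$
The left side is positive for small $v$. Hence $\bar B$ has spectral radius below one.

By stationarity, $\bar B^JPX_{t-J}\to0$ in probability. Thus $PX_t=Y_t+\zeta_t$, where $Y_t=\sum_{j\ge0}\bar B^jPN_{t-j}$ and $\zeta_t$ is a function of $Z$.

Choose $\eta>0$ with $\eta\sum_j\|\bar B^j\|\le1/2$, and put $V_t=N_t-\eta Y_{t-1}$. This filter has a causal inverse, so $V_{<t}$ and $N_{<t}$ determine each other. The spectral density of $V$ is at least $(\sigma^2/4)\mathrm I$. By Lemma 4, we may write $V=W+\tilde N$ with Gaussian noise $\tilde N$. Then
$$X_t=f(X_{t-1})+\eta PX_{t-1}+\big(Z_{t-1}-\eta\zeta_{t-1}+W_t\big)+\tilde N_t .$$
This model satisfies A3 and has the inequivalent mechanism $f(x)+\eta Px$. ∎

## C Proof of Proposition 1

(a) The function $v^\top f$ is smooth iff $A^\top v=0$, in which case it equals $(B^\top v)^\top x$. By induction, $\mathcal V_m$ is the orthogonal complement of the range of $(A,BA,\dots,B^{m-1}A)$. Now use Lemma 3.

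(b) It suffices to find one $B$ at which the polynomial $\det(e_1,Be_1,\dots,B^{n-1}e_1)$ is nonzero. Take a spanning tree directed away from node 1. Set $B_{ci}=1$ for its edges $i\to c$, choose distinct diagonal entries $\lambda_i$, and set all other entries to zero.

The left eigenvector $v$ for $\lambda_j$ is supported on the path from 1 to $j$. It has $v_j=1$, and $v_i=v_c/(\lambda_j-\lambda_i)$ for each edge $i\to c$ of that path. So $v_1\ne0$. All coordinates of $e_1$ in an eigenbasis are therefore nonzero, and the determinant is a nonzero multiple of a Vandermonde determinant. ∎

## D Proofs for Section 7

### D.1 Proof of Theorem 4

**Expectations.** Fix $j$ and $h\le1$. Let $\mathcal G$ be generated by $H_0$, $N_1$, $N_2$ and the $N_0^i$ with $i\ne j$. Then $X_0^j=S+N_0^j$, where $S$ is $\mathcal G$-measurable and $N_0^j$ is independent of $\mathcal G$, with density $\nu_j$.

Let $Y$ be an entry of $X_0$, $(X_0)_+$, $X_1$, $(X_1)_+$, $R_1$ or $R_2$. Then $\mathbb E|Y|^8\le C$. Moreover, $Y$ is the value at $s=X_0^j$ of a $\mathcal G$-measurable, $C$-Lipschitz random function $Y(s)$. In particular, $\mathbb E|Y(0)|^2\le C$. We have
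$$\mathbb E[Y\Psi_0^j]=h^{-2}\int\kappa(s/h)\,u(s)\,ds,\qquad u(s)=\mathbb E[Y(s)\nu_j(s-S)].$$
There are three cases.

- If $Y$ is an entry of $X_0$, $R_1$ or $R_2$, or is $(X_0^i)_+$ with $i\ne j$, then $|u^{(k)}(s)|\le C(1+|s|)$. Taylor's formula and the vanishing moments give $O(h^{k-1})$.
- If $Y=(X_0^j)_+$, then $u(s)=s_+p_j(s)$ with $p_j$ Lipschitz. This gives $p_j(0)+O(h)$.
- If $Y$ is an entry of $(X_1)_+$, then $|u(s)-u(0)|\le C|s|$. This gives $O(1)$.

Put $\Lambda=\operatorname{diag}(p_j(0))$. Using $X_1=BX_0+A(X_0)_++R_1$ and stationarity, we obtain
$$\mathbb E[\phi_tQ_t^\top]=\begin{pmatrix}0&A\Lambda\\ \Lambda&O(1)\end{pmatrix}+O(h),\qquad \mathbb E[R_{t+1}Q_t^\top]=O(h^{k-1}). \tag{5}$$
For small $h$, the first matrix has a uniformly bounded inverse.

**Variances.** Let $\xi_t$ be the time shifts of $\xi_0=Y\kappa(X_0^j/h)$. The representation above gives $\mathbb E\xi_0^2\le Ch$ and $\mathbb E|\xi_0|\le Ch$.

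Given $H_\ell$, the variable $X_\ell^j$ has density at most $K$. Hölder's inequality with exponents $8,8,4/3$ therefore gives $\mathbb E|\xi_0\xi_\ell|\le Ch^{3/2}$ for $\ell\ge1$.

Davydov's (1968) inequality states that $|\operatorname{Cov}(\xi,\xi')|\le C\alpha^{3/4}\|\xi\|_8\|\xi'\|_8$, where $\alpha$ is the strong mixing coefficient between $\xi$ and $\xi'$. For $\ell\ge3$ we thus have
$$|\operatorname{Cov}(\xi_0,\xi_\ell)|\le C\min\{h^{3/2},\alpha(\ell-2)^{3/4}\}\le Ch\,\alpha(\ell-2)^{1/4}.$$
So each entry of the sample versions of (5) has variance $O(1/(Lh^3))$.

**Part (a).** The estimation error equals
$$\Big(\sum_tR_{t+1}Q_t^\top\Big)\Big(\sum_t\phi_tQ_t^\top\Big)^{-1}=O_P\big(h^{k-1}+(Lh^3)^{-1/2}\big),$$
provided $h\to0$ and $Lh^3\to\infty$. The stated bandwidth gives $r_L$.

**Part (c).** For entries of $R_1$ and $R_2$, the function $Y(s)$ is now affine with bounded slope. The Fourier transforms of $\kappa(s)$ and $s\kappa(s)$ vanish on $(-1,1)$. Parseval's identity improves the second bound in (5) to $Ch^{-2}e^{-\sigma_0^2/(2h^2)}=O(\log L/L)$. The stochastic term is $O_P((\log L)^{3/4}/\sqrt L)$.

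**Part (b).** Let $f(x)=x_+/2$. Choose a $C^\infty$ function $\chi$ that equals $s_+/2$ for $|s|\ge1$. Put $f_h(x)=(h\chi(x^i/h))_i$ and $e=f-f_h$. Then $e$ is $C$-Lipschitz, and $|e^i(x)|\le Ch\,\mathbf 1\{|x^i|<h\}$.

With $h=L^{-1/(2k+1)}$ and standard Gaussian noise, consider
$$X_{t+1}=f(X_t)+\eta\,e(X_{t-1})+N_{t+1},\qquad \eta\in\{0,\ c_0h^{k-1}\},$$
where $c_0$ is small.

Two solutions driven by the same noise approach each other geometrically, uniformly in $L$. By Pinsker's inequality, the law of $(X_{t+1},X_{t+2})$ is Lipschitz in $(X_{t-1},X_t)$ in total variation. Hence there is a stationary solution with uniformly bounded moments and uniformly geometric mixing. Its $p_j(0)$ are bounded below, because $X_0^j$ is a standard normal variable plus an independent variable with bounded moments.

Apply Lemma 5 with $d_t=\eta e$, $\Delta=\eta\mathrm I$ and $\tilde\sigma=1/2$. The process follows a model with $B=\eta\mathrm I$, $A=\mathrm I/2$, and feedback
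$$-\eta f_h(x)-\eta^2x+c_t(\tilde H_t).$$
The derivatives of orders $1,\dots,k$ of this feedback are bounded by $C\eta h^{1-k}\le C$. Both models thus lie in $\mathcal M_k(K_0)$ for some $K_0(n,k)$.

Start both recursions at the all-ones vector at times $-L-1$ and $-L$. By the contraction and Lipschitz bounds above, this changes each law of $(X_1,\dots,X_L)$ by $o(1)$ in total variation. The Kullback–Leibler divergence between the two started processes is at most
$$\frac12\sum_t\eta^2\,\mathbb E|e(X_{t-1})|^2\le CL\eta^2h^3=Cc_0^2 .$$
For small $c_0$ and large $L$, the two stationary samples are therefore within total variation distance $1/2$. Their matrices $B$ differ by $c_0r_L$. Under one of the two models, any estimator errs by at least $c_0r_L/2$ with probability at least $1/4$. ∎

### D.2 Proof of Proposition 2

We may assume that $\varepsilon$ is small. Put $\delta=\tilde\mu_1-\mu_1$. It has two bounded derivatives, and $|f-\tilde f-\delta|\le\varepsilon$ on $\Omega$. Whenever $x$ and $f(x)+r$ lie in $\Omega$, equation (2) gives
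$$\delta(f(x)+r)=\tilde\mu_2\big(x,r+\delta(x)\big)-\mu_2(x,r)+O(\varepsilon).$$
Fix $y$ with $|y|\le a-K\sqrt\varepsilon$, set $r=y-f(x_j)$, and take the second difference at $x_j$ with step $u_j$. The right side contributes $O(\varepsilon)$. The left side contributes
$$D\delta(y)\big(f(x_j+u_j)+f(x_j-u_j)-2f(x_j)\big)+O(\varepsilon).$$
Hence $\|D\delta(y)\|\le C\sqrt\varepsilon$. This extends to all of $\Omega$ because $D\delta$ is Lipschitz. Integration proves the claim. ∎
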